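# When and How All (β, r)-Anomalies Can Be Found Privately

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A record is a $(\beta,r)$-anomaly if at most $\beta$ records lie within distance $r$ of it. Asif, Papakonstantinou and Vaidya introduced sensitive privacy to test one record for this property, and left open the problem of finding all anomalies. We determine the metric spaces in which this can be done. We use the approximate version of their notion, which is unavoidable even on the real line, and we do not restrict running time. The answer depends on the *separated VC dimension* $\kappa$: the largest number of points, pairwise more than $r$ apart, that balls of radius $r$ shatter.

We prove three results, stated here for at most $n$ records, constant $\varepsilon$ and $k$, and $\delta=n^{-2}$. First, in every metric space, finite or not, a sensitively private mechanism publishes no normal record and every record with at most $\beta-\sqrt{\kappa\beta}\,\mathrm{polylog}\,n$ neighbors. For $2\le\kappa\le\beta$ and $n\ge(\kappa+2)\beta$, this margin is optimal in the worst case, up to logarithmic factors. Second, every space obeys a dichotomy: the least $\beta$ that permits margin $\beta/2$ is at most polylogarithmic in $n$ if $\kappa$ is finite, and is $\tilde\Theta(\sqrt n)$ otherwise. Third, the same dichotomy holds under joint differential privacy, where each individual learns only their own label and the anomalies are protected too.

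**KEYWORDS:** anomaly detection; sensitive privacy; joint differential privacy; VC dimension

## 1 INTRODUCTION

An auditor rarely knows in advance which transaction to ask about. The auditor needs the list of anomalous records, and everyone else needs an assurance that the list says almost nothing about them. These demands conflict, because it is the other records that make a record anomalous.

Asif, Papakonstantinou and Vaidya [5] proposed *sensitive privacy* (SP) for this situation. It gives the guarantee of differential privacy (DP) to every record that is normal, or is within $k$ changes of being normal. They solved anomaly *identification*, which labels one specified record. They named anomaly *detection*, which finds all anomalies, as the next problem. We characterize when private detection is possible for the model they study, the $(\beta,r)$-anomaly.

### 1.1 Why do existing methods not suffice?

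One could ask an identification query about every record. The privacy loss then grows with the number of queried points near a single individual [5]. This number can be large even if only anomalies are queried: in Euclidean space, one record can be near exponentially many isolated records, as a function of the dimension.

One could instead release DP synthetic data and test each record against it. With relative-error guarantees [14], this works on a finite domain $\mathcal X$ once $\beta$ exceeds a polynomial in $\log|\mathcal X|$ and $\log n$. Some dependence on the domain is inherent in this approach, since DP cannot release even threshold counts over the real line [10].

Detection, however, needs counts only at the records that are present. This makes a domain-free result possible. It also creates the main difficulty, which is that the queries are themselves private data.

### 1.2 What do we prove?

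Call the number of records within distance $r$ of a point its *count*. A mechanism has *margin* $\Delta$ if it publishes every record of count at most $\beta-\Delta$ and no normal record. Throughout, $\delta>0$, databases have at most $n$ records, and a tilde hides factors polynomial in $1/\varepsilon$ and $\log(n/\delta)$.

- **Detection.** Every space of separated VC dimension $\kappa$ admits an SP mechanism with margin $k+\tilde O(\sqrt{\kappa\beta})$ (Theorem 4.5). The bound does not depend on the size of the domain or the precision of the records. For $2\le\kappa\le\beta$ and $n\ge(\kappa+2)\beta$, some spaces require the term $\sqrt{\kappa\beta}$, up to a logarithm, when $\varepsilon\le1$ and $\delta\le1/(4\beta)$ (Theorem 5.1).
- **A characterization.** At standard privacy parameters, the least $\beta$ that permits margin $\beta/2$ lies between $\tilde\Omega(\sqrt{\min(\kappa,n)})$ and $\tilde O(\min(\kappa,\sqrt n))$ in *every* space (Theorem 3.3).
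- **Privacy for everyone.** Under joint DP, each individual can learn their own count $B$ up to $\tilde O(\sqrt\kappa B^{3/4}+\kappa^2)$. For any notion of similarity with ordinary VC dimension $V$, the error is $\tilde O(\sqrt{VB}+V)$ (Theorem 4.4).

These results are information-theoretic. The mechanisms are not efficient, and their logarithmic factors are large.

### 1.3 How do the mechanisms work?

We combine three ideas.

*Abstention hides the queries.* Suppose we choose a labeling of the records with the exponential mechanism. One extra record multiplies the weight of each labeling by its number of extensions, which is far too large a change. We therefore let almost everyone abstain. If about an $\eta$ fraction of individuals is served, the privacy loss is proportional to $\eta$. About $1/\eta$ repetitions serve nearly everyone, at a total loss of about $\sqrt\eta$.

*Errors can be compressed.* We choose labels that are correct for some database at distance $t$ from the true one. A small sample of the $t$ differing records describes the errors. The correction can therefore be selected privately, and doing so halves $t$. In the end every label that survives is correct, and those who were left out know it and try again.

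*Anomalies can serve as public data.* Sensitive privacy allows us to reveal a random sample of clear anomalies. We use the sample to round the whole space to a finite set, and we measure the rounding error with Gaussian noise. This gives the optimal margin.

## 2 PRELIMINARIES AND NOTATION

**Databases.** Fix a metric space $(\mathcal X,d)$, a radius $r$, and integers $\beta,k\ge1$. We assume that some two points are more than $r$ apart. A database is a finite multiset of points, viewed as a histogram. Inputs have at most $n$ records, where $n\ge2$ is public.

Write $w\sim z$ if $d(w,z)\le r$, and let $B_x(w)=\sum_{z:\,w\sim z}x_z$. A record $w$ of $x$ is an anomaly if $B_x(w)\le\beta$, and is normal otherwise. A point $w$ is *$k$-sensitive* for $x$ if $B_x(w)\ge\beta+1-k$; this is equivalent to the original definition [5, Lemma A.2].

Two distributions are *$(\varepsilon,\delta)$-indistinguishable* if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

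**Definition 2.1 (sensitive privacy).** A mechanism $M$ is $(\varepsilon,\delta,k)$-SP if $M(x)$ and $M(x')$ are $(\varepsilon,\delta)$-indistinguishable whenever $x'$ is $x$ plus one record that is $k$-sensitive for $x$ or $x'$.

The notion of [5] is the case $\delta=0$. Proposition 5.2 shows why detection needs $\delta>0$.

**Definition 2.2 (detection).** An output has *margin* $\Delta$ for $x$ if it is a sub-multiset of $x$ that contains every record $w$ with $B_x(w)\le\beta-\Delta$ and no normal record.

**Users.** Our constructions work with users $1,\dots,n$. User $v$ holds a record $x_v$ or nothing, and we write $B(v)=B_x(x_v)$. A multiset is assigned to users uniformly at random. Databases that differ by one record can then be coupled to differ at one user.

The curator tosses public coins and sends messages to individual users. The *state* of a user consists of their index, their record, the public coins, and the messages they have received.

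**Definition 2.3 (joint differential privacy [17]).** A mechanism is $(\varepsilon,\delta)$-JDP if, for any two inputs that differ only at user $i$, the joint distributions of the messages to all other users are $(\varepsilon,\delta)$-indistinguishable.

**Parameters.** Let $0<\varepsilon\le1$ and $0<\delta\le1/3$. For a sufficiently large absolute constant $C$, put
$$\ell=\Big\lceil C\ln\frac{n}{\varepsilon\delta}\Big\rceil,\qquad \lambda=\frac{\varepsilon^2}{\ell^{10}},\qquad \eta=\frac{\lambda}{9\ell},\qquad R=\Big\lceil\frac{\ell^2}{\eta}\Big\rceil,\qquad K=\frac{\ell^{14}}{\varepsilon^2}.$$
We write *whp* for "except with probability $(n\ell/\varepsilon)^{O(1)}e^{-\ell}$", where the exponent does not depend on $C$. For large $C$ this probability is at most $\delta/10$.

**Composition.** Two distributions are *$\rho$-close* if, for every $a>1$, their Rényi divergences of order $a$ in both directions are at most $\rho a$. We use four facts from [11].

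1. A likelihood ratio within $e^{\pm\varepsilon_0}$ implies $\varepsilon_0^2/2$-closeness.
2. The Gaussians $N(u,\sigma^2I)$ and $N(u',\sigma^2I)$ are $\|u-u'\|_2^2/(2\sigma^2)$-close.
3. Closeness parameters add under adaptive composition.
4. $\rho$-closeness implies $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-indistinguishability for every $\delta'>0$. In particular, $\varepsilon^2/\ell$-closeness implies $(\varepsilon,\delta/2)$-indistinguishability.

Call a procedure *$\rho$-joint* if, whenever the state of one user $i$ is changed arbitrarily, the two *views* are $\rho$-close. The view consists of the procedure's public coins and its messages to users other than $i$.

These parameters also add. Indeed, given the view so far, its next part is a mixture over the hidden state of $i$. Mixtures of pairwise $\rho$-close distributions are $\rho$-close, by joint quasi-convexity of Rényi divergence.

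## 3 SEPARATED VC DIMENSION

**Definition 3.1.** A set of points is *separated* if its members are pairwise more than $r$ apart. The *separated VC dimension* $\kappa$ is the supremum of the sizes of finite separated sets $S$ such that every subset of $S$ equals $\{w\in S:w\sim z\}$ for some $z\in\mathcal X$.

Thus $\kappa\ge1$, and $\kappa$ is at most the VC dimension of the balls of radius $r$, which is at most $\log_2|\mathcal X|$. Here are three examples.

- In Euclidean $\mathbb R^m$ with $r>0$, we have $m\le\kappa\le m+1$. The points $re_1,\dots,re_m$ are shattered by the centers in $\{\pm r/m\}^m$, and Euclidean balls have VC dimension $m+1$. In infinite-dimensional Hilbert space, $\kappa=\infty$.
- In a graph without 4-cycles, with $r=1$, we have $\kappa\le2$ whatever the degrees.
- A union of two sets of diameter at most $r$ has $\kappa\le2$, although its balls can have infinite VC dimension. So the ordinary VC dimension does not characterize detection.

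The *trace* of a point $z$ on a set $A$ of users is $\{v\in A:x_v\sim z\}$. Let $\Gamma(A)$ be the number of distinct traces as $z$ ranges over $\mathcal X$. A *$p$-sample* of a set keeps each member independently with probability $p$. Our mechanisms use $\kappa$ only through the following lemma.

**Lemma 3.2.** *Let $b\ge1$ and $p\le1/b$. If $A$ is a $p$-sample of a fixed set of users whose counts are at most $b$, then whp $\Gamma(A)\le e^{\kappa\ell^2}$.*

We can now state the characterization. For $n\ge4$, let $\beta^*(n)$ be the least $\beta\ge2$ for which some $(1,n^{-2},1)$-SP mechanism achieves margin $\beta/2$ with probability at least $2/3$ on every input.

**Theorem 3.3 (characterization).** *For every metric space and radius,*
$$\tilde\Omega\big(\sqrt{\min(\kappa,n)}\big)\ \le\ \beta^*(n)\ \le\ \tilde O\big(\min(\kappa,\sqrt n)\big).$$
*Hence $\beta^*(n)$ is at most polylogarithmic if $\kappa<\infty$, and is $\tilde\Theta(\sqrt n)$ if $\kappa=\infty$.*

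*The same holds, with $\kappa^2$ in place of $\kappa$ in the upper bound, for $(1,n^{-2})$-JDP mechanisms that tell each user whether their record is on the list.*

All proofs are in Appendix A.

## 4 PRIVACY MECHANISM CONSTRUCTIONS

Constructions 1–3 make sense for any public relation $\sim$ on $\mathcal X$, symmetric or not. Counts and traces are then defined by that relation. We call the users who want an answer *askers*. Whether a user is an asker is determined by that user's state. Counts always refer to the whole database.

### 4.1 Construction: selection with abstention

Suppose that each user's state determines a *menu* of at most $9\ell$ numbers. Let $H$ be a fixed, nonempty, possibly infinite set of functions, each mapping a state to an item of its menu. We write $h(v)$ for the value of $h$ on the state that $v$ has when the construction starts.

**Construction 1. $\mathrm{Level}(H,\tau,g)$,** for a tolerance $\tau\ge0$ and $g\ge1$. Perform the following *draw* $R$ times, each time on the set $A$ of askers not yet served.

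1. An *outcome* is a pair $\omega=(J,o)$, where $J\subseteq A$ and $o=(h(v))_{v\in J}$ for some $h\in H$. Each pair is counted once.
2. Define
$$\mathrm{cost}(\omega)=\min\big\{\|x-y\|_1:\ |B_y(x_v)-o_v|\le\tau\text{ for all }v\in J\big\},$$
where $y$ ranges over all finite databases and $\min\emptyset=\infty$.
3. Sample $\omega$ with probability proportional to $\eta^{|J|}e^{-\lambda\,\mathrm{cost}(\omega)/g}$.
4. *Serve* each $v\in J$ by sending the label $o_v$ and the number $\nu_v$ of the draw.

The empty outcome has weight 1, so the distribution is well defined.

**Lemma 4.1.** *Changing the state of user $i$ changes the probability of any view of one draw by a factor of at most $e^{6\lambda}$. If $i\notin A$ in both inputs, the factor is at most $e^{4\lambda/g}$.*

*Suppose that some $h^*\in H$ satisfies $|h^*(v)-B(v)|\le\tau$ for all askers. Then the following hold whp.*

*(a) If there are at most $m$ askers, then all are served, and every draw has cost at most $g(m+\ell/\lambda)$.*

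*(b) If $H$ has at most $e^c$ restrictions to the askers, then all but $6c/\eta$ are served, and every draw has cost at most $g(c+\ell)/\lambda$.*

### 4.2 Construction: estimating bounded counts

The next construction halves its error bound $E$ in each *phase*. A phase consists of *passes*, each of which halves a bound $m$ on the number of unfinished askers. A pass consists of levels, each of which halves the distance to databases that explain the current labels.

**Construction 2. $\mathrm{Count}(b,g,\Lambda)$,** for $1\le b,g\le n$ and $\Lambda\ge\ell$. Put $\alpha=192\,gR\Lambda/\eta$. Every asker starts with the estimate $a_v=0$. For $E=b,b/2,b/4,\dots$, while $E\ge12\ell^{3/2}\sqrt{\alpha b}$, run the following phase.

1. Put $\theta=E/(4\ell)$. The menu of $v$ is $\{a_v+s\theta:s\in\mathbb Z,\ |s|\le4\ell\}$. Let $[t]_v$ be the menu item nearest to $t$, with ties broken downward.
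2. For $m=n,n/2,\dots$, while $m\ge1$, run a pass on the askers not yet finished in this phase:
   - Let $t_j=2^{-j}g(m+\ell/\lambda)$, and let $j^*$ be the least $j\ge0$ with $t_j\le\theta$.
   - For $j=0,\dots,j^*$, run $\mathrm{Level}(H_j,(2j+1)\theta,g)$. A user who is not served sits out the rest of the pass.
   - Users served in level $j^*$ are finished.
3. Each finished user replaces $a_v$ by their last label, clipped to $[0,b]$.

Here $H_0$ consists of all functions from states to menu items. For $j\ge1$, the class $H_j$ consists of the functions
$$h_T(v)=\Big[\,o_v+\alpha\sum_{(z,\sigma,\nu)\in T}\sigma\cdot\mathbf 1[x_v\sim z\text{ and }\nu=\nu_v]\,\Big]_v .\tag{1}$$
In (1), $o_v$ and $\nu_v$ come from level $j-1$, and $T$ is any list of at most $2Rt_{j-1}/\alpha$ triples from $\mathcal X\times\{\pm1\}\times\{1,\dots,R\}$.

**Lemma 4.2.** *Publicly split the users into $q\le n$ classes, and run $\mathrm{Count}(b,\sqrt q,\Lambda)$ on the askers of each class. This is $468\,\varepsilon^2/\ell^4$-joint.*

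*If the set $A$ of askers in a run of $\mathrm{Count}(b,g,\Lambda)$ has counts at most $b$ and $\Gamma(A)\le e^\Lambda$, then whp all final estimates have error at most $K\sqrt{g\Lambda b}$.*

### 4.3 JDP-mechanism for all counts

We remove the bound on the counts by lowering it gradually. A random coloring makes Lemma 3.2 applicable at each scale.

**Construction 3. $\mathrm{Descend}(p,\Lambda)$,** for $0\le p\le1$ and $\Lambda\ge\ell$. For $b=n,n/2,\dots$, while $b\ge1$:

1. Put $q=\max(1,\lceil pb\rceil)$ and $e(b)=Kq^{1/4}\sqrt{\Lambda b}$.
2. Give each user one of $q$ colors, independently and uniformly, using public coins. Run $\mathrm{Count}(b,\sqrt q,\Lambda)$ on the remaining askers of each color.
3. An asker whose estimate exceeds $b/2-e(b)$ keeps that estimate and stops.

**Lemma 4.3.** *Descend is $468\,\varepsilon^2/\ell^3$-joint. Let $A$ be its set of askers, and suppose that either*

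*(a) $\Gamma(A)\le e^\Lambda$, or*

*(b) $\sim$ is the metric relation, $\Lambda=\kappa\ell^2$, and $A$ is a $p$-sample of a fixed set of users.*

*Then whp each asker $v$ has error at most $e(b)$ for some $b<\max(4B(v),8e(b))$.*

**Theorem 4.4 (every user learns their count).** *There are $(\varepsilon,\delta)$-JDP mechanisms that, with probability at least $1-\delta$, give all users $v$ who hold a record an estimate of $B(v)$ with the following errors.*

*(a) $\tilde O(\sqrt{V\,B(v)}+V)$, for any relation whose sets $\{w:w\sim z\}$, $z\in\mathcal X$, have VC dimension at most $V$, where $V\ge1$.*

*(b) $\tilde O(\sqrt\kappa\,B(v)^{3/4}+\kappa^2)$, in any metric space with $\kappa<\infty$.*

### 4.4 SP-mechanism for anomaly detection

The exponent $3/4$ is the price of treating the color classes separately. Under sensitive privacy, we can process one class, reveal its clear anomalies, and use them to process everyone else. Put
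$$\Lambda=\kappa\ell^2,\qquad p=\frac1{4\beta},\qquad u=K\sqrt{\Lambda\beta},\qquad \tau_j=\beta-k-50ju .$$

**Construction 4. Detect.** If $u>\beta/100$, return the empty list. Otherwise let $A_0$ be the users who hold a record. For $j=0,\dots,\ell-1$:

1. Take a $p$-sample $P$ of $A_j$ using public coins, and run $\mathrm{Descend}(p,\Lambda)$ on $P$. Let $S$ be the members of $P$ whose estimate is at most $\tau_j-25u$.
2. For each trace $Y$ on $S$, fix a point $\pi(Y)$ with that trace, by a rule that depends only on $S$ and its records. Call a point $z$ *heavy* if its trace $Y_z$ on $S$ has more than $20\Lambda$ members. Define $w\sim'z$ to mean that $z$ is heavy and $w\sim\pi(Y_z)$. Let $B'(v)$ be the count of $v$ under $\sim'$.
3. Run $\mathrm{Descend}(0,\Lambda)$ on $A_j$ with the relation $\sim'$, obtaining estimates $c_v$.
4. For $v\in A_j$, let $f_v$ be $B(v)-B'(v)$ plus independent Gaussian noise of standard deviation $u/\ell$.
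5. Let $A_{j+1}=\{v\in A_j:c_v>5\beta\}$. Flag each $v\in A_j\setminus A_{j+1}$ with $c_v+f_v\le\tau_{j+1}-25u$.

Return the records of the flagged users. All messages are internal to the curator.

**Theorem 4.5 (accuracy and privacy of Detect).** *In every metric space with $\kappa<\infty$, and for all $\beta,k\ge1$, Detect is $(\varepsilon,\delta,k)$-SP. On every input, with probability at least $1-\delta$, its output has margin*
$$k+50(\ell+1)u\ =\ k+O\big(\varepsilon^{-2}\ell^{16}\sqrt{\kappa\beta}\big).$$

## 5 LOWER BOUNDS

The first bound below holds in every space, even for mechanisms that find only isolated records. The second shows that the dependence on $\kappa$ and $\beta$ in Theorem 4.5 cannot be improved in general.

**Theorem 5.1.** *Let $\varepsilon\le1$, $\delta\le1/(4\beta)$ and $k\ge1$. Consider $(\varepsilon,\delta,k)$-SP mechanisms that succeed with probability at least $2/3$ on every input.*

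*(a) In any space, if such a mechanism achieves margin $\beta-1$, then $\min(\kappa,n)=O(\beta^2\ln2\beta)$.*

*(b) For all integers $2\le\kappa\le\beta$ there is a space of separated VC dimension at most $\kappa$ in which, for $n\ge(\kappa+2)\beta$, every achievable margin $\Delta\ge0$ satisfies $\Delta+1=\Omega(\sqrt{\kappa\beta/\ln\beta})$.*

*Both statements also hold for $(\varepsilon,\delta)$-JDP mechanisms that tell each user whether their record is on the list.*

**Proposition 5.2.** *On the real line, with $r>0$ and $n\ge3\beta+4$, no $(\varepsilon,0,k)$-SP mechanism achieves margin $\beta-1$ with probability at least $2/3$ on every input. This holds for every finite $\varepsilon$.*

## 6 RELATED WORK

The closest work is [5], which supplies the privacy notion and the question. Its mechanisms answer identification queries at specified points. Okada et al. [20] privately count distance-based outliers, but do not report them. Andoni et al. [3] privately count near neighbors in high dimension by relaxing the radius. Our radius is exact.

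For a finite domain and a public query family, PREM [14] gives DP answers with relative error and an additive term polylogarithmic in the sizes of both. This already permits detection with $\beta$ polynomial in $\log|\mathcal X|$ and $\log n$. Fitzsimons [13] and Zou [23] obtain the square-root additive rate under pure DP, again on finite domains. Our bounds replace $\log|\mathcal X|$ by $\kappa$, which can be constant in an infinite space. DP release cannot do this, because private learning requires finite Littlestone dimension [2, 10].

Several lines of work protect the queries as well as the data. Analyst-private query release [16] does so on finite domains. Beimel, Nissim and Stemmer [7] apply the exponential mechanism to the labelings that a class induces on the input, at a constant privacy cost. This is the starting point of Construction 1, to which we add abstention. Private everlasting prediction [19] handles all VC classes, with accuracy measured on random queries. We need accuracy on every query, because anomalies are rare. Aden-Ali et al. [1] use a stability notion close to JDP to project graphs to bounded degree. Theorem 4.4 instead tells each vertex its own degree.

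We also use several established tools:

- the exponential mechanism [18];
- a cost in the style of inverse sensitivity [4] and of the minimum discrepant distance of [5];
- the replacement of a database by a small sample [9];
- covers built from public data [6];
- the splitting of a record into a coarse representative and a small remainder [8];
- the double-sampling proof of the $\varepsilon$-net theorem [15].

The lower bounds apply the fingerprinting method [12, 22].

## 7 KEY TAKEAWAYS AND CONCLUSION

For approximate privacy and unrestricted computation, one combinatorial parameter decides whether $(\beta,r)$-anomalies can be detected privately with polylogarithmic $\beta$. The dividing line is the same whether the anomalies are published or only informed of their status. So far, giving up their privacy buys a better margin: $\sqrt\beta$ in place of $\beta^{3/4}$.

Three questions remain. Is the exponent $3/4$ necessary under JDP? Where does $\beta^*$ lie between $\sqrt\kappa$ and $\kappa$ in the worst case? Can the Euclidean guarantee be achieved in time polynomial in both $n$ and the dimension?

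## REFERENCES

[1] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[2] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[3] A. Andoni, P. Indyk, S. Mahabadi, S. Narayanan. Differentially private approximate near neighbor counting in high dimensions. NeurIPS 2023.

[4] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.

[5] H. Asif, P. A. Papakonstantinou, J. Vaidya. How to accurately and privately identify anomalies. CCS 2019.

[6] R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. ICML 2020.

[7] A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. SODA 2015.

[8] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.

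[9] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. J. ACM, 2013.

[10] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[11] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[12] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[13] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[14] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

[15] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.

[16] J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC 2013.

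[17] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.

[18] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[19] M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. NeurIPS 2023.

[20] R. Okada, K. Fukuchi, K. Kakizaki, J. Sakuma. Differentially private analysis of outliers. arXiv:1507.06763, 2015.

[21] N. Sauer. On the density of families of sets. J. Combin. Theory A, 1972.

[22] G. Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.

[23] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## A APPENDIX

### A.1 Proof of Lemma 3.2

A given user of the fixed set has $\ell$ other neighbors in $A$ with probability at most $(bp)^\ell/\ell!\le1/\ell!$. So whp every member of $A$ has fewer than $\ell$ other neighbors in $A$. Greedy coloring then splits $A$ into $\ell$ groups, each with separated records.

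By Sauer's lemma [21], a family of VC dimension at most $\kappa$ on at most $n$ points has at most $(n+1)^\kappa$ sets. This applies to the traces on each group. Hence $\Gamma(A)\le(n+1)^{\kappa\ell}\le e^{\kappa\ell^2}$. □

### A.2 Proof of Lemma 4.1

**Privacy.** A view is an outcome $\omega$ that does not involve $i$. The set of such outcomes is the same for both inputs. The two databases are at $\ell_1$-distance at most 2. So the weights $W(\omega)$ and $W'(\omega)$ are within a factor $e^{2\lambda/g}$ of each other. If $i\notin A$ in both inputs, normalizing gives the factor $e^{4\lambda/g}$.

In general, the view $\omega$ arises from $\omega$ itself and from at most $9\ell$ extensions that label $i$. An extension adds a constraint, so it has at least the cost of $\omega$, and thus weight at most $\eta W(\omega)$. The total weight of the view therefore lies in $[W(\omega),(1+\lambda)W(\omega)]$. Normalizing gives a factor of at most $e^{2\lambda+4\lambda/g}\le e^{6\lambda}$.

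**Accuracy.** Consider a draw with $a=|A|$, and let
$$Z(s)=\sum_\omega s^{|J|}e^{-\lambda\,\mathrm{cost}(\omega)/g}.$$
Every restriction of $h^*$ has cost 0, so $Z(\eta)\ge(1+\eta)^a$. We will use $(1+\eta/2)/(1+\eta)\le e^{-\eta/3}$.

*(a)* We have $\sum_\omega s^{|J|}\le(1+9\ell s)^a$. Thus $\Pr[\mathrm{cost}>t]\le e^{\lambda m-\lambda t/g}$, which equals $e^{-\ell}$ at the claimed bound. Also,
$$\mathbb E\,(18\ell)^{-|J|}=\frac{Z(\eta/18\ell)}{Z(\eta)}\le e^{-\eta a/3}.$$
By Jensen's inequality, $\mathbb E|J|\ge\eta a/(3\ln18\ell)\ge\eta a/\ell$. After $R$ draws, the expected number of unserved askers is at most $n(1-\eta/\ell)^R\le ne^{-\ell}$.

*(b)* Now $\sum_\omega s^{|J|}\le e^c(1+s)^a$. Thus $\Pr[\mathrm{cost}>t]\le e^{c-\lambda t/g}$, which again equals $e^{-\ell}$ at the claimed bound. Also,
$$\mathbb E\,2^{-|J|}=\frac{Z(\eta/2)}{Z(\eta)}\le e^{c-\eta a/3}.$$
So $\mathbb E|J|\ge\eta a/6$ whenever $a>6c/\eta$. The expectation of $a\cdot\mathbf 1[a>6c/\eta]$ therefore shrinks by a factor $1-\eta/6$ in each draw. After $R$ draws it is at most $ne^{-\ell}$.

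In both cases, Markov's inequality and a union bound over the draws finish the proof. □

### A.3 Proof of Lemma 4.2

**The schedule.** In every phase, $\theta^2\ge9\ell\alpha b$ and $\theta\le b$. Hence
$$\theta\ge9\ell\alpha\ge4g\ell/\lambda.\tag{2}$$
If $j^*\ge1$, then $t_0>\theta$, and (2) gives $t_0\le2gm\le2n^2$. So $j^*<\ell$ in every pass. There are at most $\ell$ phases and at most $\ell$ passes per phase. The schedule is public, and it has at most $\ell^3R$ draws.

**Privacy.** User $i$ can be an asker in only one class. By Lemma 4.1, performing one draw in each class has joint parameter at most
$$\frac{(6\lambda)^2}2+q\,\frac{(4\lambda/\sqrt q)^2}2=26\lambda^2.$$
Since $R\le18\ell^3/\lambda$, the total is at most $468\,\ell^6\lambda=468\,\varepsilon^2/\ell^4$.

**One pass.** Assume that $|a_v-B(v)|\le E$ and $0\le a_v\le b$ for all askers. This holds in the first phase. Then $B(v)$ lies in the range of the menu of $v$, so for every real $t$,
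$$\big|[t]_v-B(v)\big|\le|t-B(v)|+\theta/2.\tag{3}$$
Consider a pass with at most $m$ askers. We show by induction that whp the following holds after level $j$.

> $(\mathrm I_j)$ There are databases $y_1,\dots,y_R$ with $\|x-y_\nu\|_1\le t_j$ such that every user $v$ served in level $j$ satisfies $|o_v-B_{y_{\nu_v}}(x_v)|\le(2j+1)\theta$.

States contain indices, so $H_0$ contains a function with $h^*(v)=[B(v)]_v$ for all askers. Thus $(\mathrm I_0)$ follows from (3) and Lemma 4.1(a).

Now let $1\le j\le j^*$ and assume $(\mathrm I_{j-1})$. We first show that $H_j$ contains an accurate function. For every $\nu$ and $z$, write down $|x_z-(y_\nu)_z|$ copies of the triple $(z,\operatorname{sign}(x_z-(y_\nu)_z),\nu)$. There are at most $Rt_{j-1}$ triples. Let $T$ be a $(1/\alpha)$-sample of them.

Fix a user $v$ served in level $j-1$. The term added to $o_v$ in (1) has expectation $B(v)-B_{y_{\nu_v}}(x_v)$. The number of triples that can contribute to it is at most
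$$B(v)+B_{y_{\nu_v}}(x_v)\le b+(a_v+E)+E\le4b.$$
After centering, each contribution is bounded by $\alpha$ and has variance at most $\alpha$. By Bernstein's inequality, the term deviates from its expectation by more than $\theta$ with probability at most
$$2\exp\Big(-\frac{\theta^2}{8\alpha b+2\alpha\theta/3}\Big)\le2\exp\Big(-\frac{\theta^2}{9\alpha b}\Big)\le2e^{-\ell}.$$
By Markov's inequality, $|T|\le2Rt_{j-1}/\alpha$ with probability at least $1/2$. Since $2ne^{-\ell}<1/2$, some list $T$ of the permitted length has deviation at most $\theta$ for all these users. By $(\mathrm I_{j-1})$ and (3),
$$|h_T(v)-B(v)|\le(2j-1)\theta+\theta+\theta/2\le(2j+1)\theta.$$

Next we count restrictions. A triple affects the askers only through the trace of its point, its sign and its draw number. Allowing for an empty entry, each position of the list has at most $2Re^\Lambda+1\le e^{2\Lambda}$ possibilities. So $H_j$ has at most $e^{c_j}$ restrictions, where
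$$c_j=\frac{4R\Lambda t_{j-1}}\alpha=\frac{\eta\,t_{j-1}}{48g}.$$
By Lemma 4.1(b), (2) and $t_{j-1}>\theta$, whp every draw of level $j$ has cost at most
$$g(c_j+\ell)/\lambda\le t_{j-1}/4+\theta/4\le t_j.$$
This proves $(\mathrm I_j)$.

Lemma 4.1 also shows that whp nobody is left out of level 0, and at most $6c_j/\eta=t_{j-1}/(8g)$ users are left out of level $j\ge1$. If $j^*\ge1$, the total is at most $t_0/(4g)\le m/2$. Finally, $(\mathrm I_{j^*})$ shows that every finished user has error at most
$$(2j^*+1)\theta+t_{j^*}\le2\ell\theta=E/2.$$

**Conclusion.** By induction, every pass starts with at most $m$ askers. The last pass has $m<2$, so it leaves nobody unfinished. Clipping to $[0,b]$ does not increase the error. Each phase therefore establishes the assumption of the next one. The final error is less than $12\ell^{3/2}\sqrt{\alpha b}$. Since $R/\eta\le162\,\ell^{24}/\varepsilon^4$, this is at most $K\sqrt{g\Lambda b}$ for large $C$. □

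### A.4 Proofs of Lemma 4.3 and Theorem 4.4

*Proof of Lemma 4.3.* There are at most $\ell$ values of $b$, so privacy follows from Lemma 4.2.

We claim that whp, for every $b$ and every color, the members of $A$ with that color and count at most $b$ have at most $e^\Lambda$ traces. In case (a) this is immediate. In case (b), these users form a $(p/q)$-sample of a fixed set of users with counts at most $b$. Since $p/q\le1/b$, Lemma 3.2 applies. Condition on a choice of $A$ and of the colors for which the claim holds.

At $b=n$ all counts are at most $b$. If the remaining askers have counts at most $b$, then by Lemma 4.2 their errors are whp at most $e(b)$. Those who continue then have counts at most $b/2$, so the induction proceeds. Everyone stops eventually, because $e(b)>b/2$ at the last value of $b$.

A user who stops at $b$ has $B(v)>b/2-2e(b)$. If $b\ge8e(b)$, this gives $b<4B(v)$. □

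*Proof of Theorem 4.4.* Let every user who holds a record be an asker. Privacy follows from Lemma 4.3, because $468\,\varepsilon^2/\ell^3\le\varepsilon^2/\ell$.

For (a), run $\mathrm{Descend}(0,\Lambda)$ with $\Lambda=V\ell$. Sauer's lemma gives case (a) of Lemma 4.3. Here $e(b)=K\sqrt{\Lambda b}$, and $b<8e(b)$ implies $b<64K^2\Lambda$. The error is at most $2K\sqrt{\Lambda B(v)}+8K^2\Lambda$.

For (b), run $\mathrm{Descend}(1,\Lambda)$ with $\Lambda=\kappa\ell^2$. Here $e(b)\le2K\sqrt\Lambda\,b^{3/4}$, and $b<8e(b)$ implies $b=O(K^4\Lambda^2)$. The error is $O(K\sqrt\Lambda\,B(v)^{3/4}+K^4\Lambda^2)$. □

### A.5 Proof of Theorem 4.5

If $u>\beta/100$, the claimed margin exceeds $\beta$, and the empty list is correct. So assume $u\le\beta/100$.

In both calls to Descend we have $q\le\max(1,b/\beta)$, and hence $e(b)\le u\max(1,b/\beta)$. In particular, $b<8e(b)$ forces $b<\beta$. Whenever Lemma 4.3 applies, a count $B$ is therefore estimated with error at most
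$$4u\max(1,B/\beta).\tag{4}$$

Fix an iteration $j$ and condition on $A_j$. Define
$$U_j=\{v\in A_j:B(v)\le\tau_j\},\qquad W_j=\{v\in A_j:B(v)\le\tau_{j+1}+1\}\subseteq U_j.$$

**The sample.** Lemma 4.3(b) applies to step 1. By (4), whp counts at most $\beta$ have error at most $4u$, and larger counts have estimates at least $\beta-4u$. It follows that
$$P\cap W_j\ \subseteq\ S\ \subseteq\ P\cap U_j.\tag{5}$$

**The estimates.** By (5) and Lemma 3.2, whp $\Gamma(S)\le e^\Lambda$. The trace of a point under $\sim'$ is determined by its trace on $S$ under $\sim$. So Lemma 4.3(a) applies to step 3.

By (4), $B'(v)\le4\beta$ implies $c_v\le5\beta$. Also, $c_v\le5\beta$ implies $B'(v)\le6\beta$, and hence $|c_v-B'(v)|\le24u$. The Gaussian noise is whp at most $u$ in absolute value. Thus whp
$$B'(v)>4\beta\ \ \text{on }A_{j+1},\qquad |c_v+f_v-B(v)|\le25u\ \ \text{on }A_j\setminus A_{j+1}.\tag{6}$$

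**The rounding.** Put $D=40\Lambda\beta$, so that $pD=10\Lambda$.

**Lemma A.1.** *For each point $z$ fixed before iteration $j$, the following hold whp.*

*(i) At most $4D$ users $v\in W_j$ have $\mathbf 1[x_v\sim z]\ne\mathbf 1[x_v\sim'z]$.*

*(ii) $|\{v\in W_j:x_v\sim'z\}|\le2\,|\{v\in U_j:x_v\sim z\}|$.*

*Proof.* Call the symmetric difference of two traces on $W_j$ a *difference set*. We first show that whp $P$ meets every difference set of size greater than $D$.

Generate $P\cap W_j$ as a $\frac12$-sample of a $2p$-sample $P'$ of $W_j$. Suppose that $P$ misses a difference set $Y$ with $|Y|>D$. Given $P$, the members of $Y$ lie in $P'$ independently with probability $p/(1-p)\ge p$. So $|Y\cap P'|\ge5\Lambda$ with probability at least $1/2$.

On the other hand, whp $\Gamma(P')\le e^\Lambda$ by Lemma 3.2. Given such a $P'$, difference sets have at most $e^{2\Lambda}$ distinct intersections with $P'$. An intersection of size at least $5\Lambda$ avoids $P$ with probability at most $2^{-5\Lambda}$. Hence $P$ misses some large difference set with probability at most
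$$2\big(\Pr[\Gamma(P')>e^\Lambda]+e^{2\Lambda}2^{-5\Lambda}\big),$$
as required.

Next, Chernoff bounds show that whp both of the following hold.

- If $z$ has fewer than $D$ neighbors in $U_j$, it has at most $20\Lambda$ in $P\cap U_j$.
- If $z$ has more than $4D$ neighbors in $W_j$, it has more than $20\Lambda$ in $P\cap W_j$.

Suppose that $z$ is not heavy. Then no point is related to $z$ under $\sim'$, which gives (ii). By (5), $z$ has at most $4D$ neighbors in $W_j$, which gives (i).

Suppose that $z$ is heavy. By (5), $z$ and $\pi(Y_z)$ have the same trace on $P\cap W_j$. Their traces on $W_j$ thus differ in at most $D$ users, which gives (i). By (5) again, $z$ has at least $D$ neighbors in $U_j$, and (ii) follows. □

**Accuracy.** Summing (ii) over the records $z$ of the input gives
$$\sum_{v\in W_j}B'(v)\le2\sum_{v\in U_j}B(v)\le2\beta|U_j|.$$
Since $U_{j+1}\subseteq W_j\cap A_{j+1}$, the first part of (6) yields $|U_{j+1}|\le|U_j|/2$. Hence $U_\ell$ is empty.

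A user with $B(v)\le\tau_{\ell+1}$ therefore lies in $A_j\setminus A_{j+1}$ for some $j<\ell$. By (6),
$$c_v+f_v\le\tau_{\ell+1}+25u\le\tau_{j+1}-25u,$$
so $v$ is flagged. Conversely, (6) shows that
$$\text{every user flagged in iteration }j\text{ has }B(v)\le\tau_{j+1}.\tag{7}$$
The margin is thus $\beta-\tau_{\ell+1}=k+50(\ell+1)u$.

**Privacy.** Fix inputs $x$ and $x'$ that differ only at user $i$. This user holds nothing in $x$, and in $x'$ holds a record $z$ that is $k$-sensitive for $x$ or $x'$. In either case $B_{x'}(z)>\tau_0$. Every other user satisfies $B_x(x_v)\le B_{x'}(x_v)\le B_x(x_v)+1$.

For the analysis only, define a modified mechanism that depends on the fixed pair $(x,x')$. On either input it uses the sets
$$W_j^*=\{v\in A_j\setminus\{i\}:B_x(x_v)\le\tau_{j+1}\}.$$
It differs from Detect in three ways.

1. It never puts $i$ in $S$.
2. It generates $f_v$ only for $v\in W_j^*$, and flags nobody outside $W_j^*$.
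3. It halts before step 4, with empty output, if more than $4D$ users $v\in W_j^*$ have $\mathbf 1[x_v\sim z]\ne\mathbf 1[x_v\sim'z]$.

On each of the two inputs, whp these changes do not affect the output. For the first change, this follows from (5) and $B_{x'}(z)>\tau_0$. For the second, it follows from (7). For the third, it follows from Lemma A.1(i), because $W_j^*\subseteq W_j$ on both inputs.

Now consider the view of the modified mechanism, including the generated values $f_v$. The records of the other users are fixed. The view so far therefore determines $S$, the relation $\sim'$, the set $W_j^*$ and the decision to halt. Each of the $2\ell$ calls to Descend contributes $468\,\varepsilon^2/\ell^3$ to the closeness parameter.

In step 4, the means of $(f_v)_{v\in W_j^*}$ on the two inputs differ by the vector with entries $\mathbf 1[x_v\sim z]-\mathbf 1[x_v\sim'z]$. Its squared norm is at most $4D$. This step therefore contributes at most $2D\ell^2/u^2=80\ell^2/K^2$.

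The total is at most $\varepsilon^2/\ell$. The modified output is a function of the view, so the two modified outputs are $(\varepsilon,\delta/2)$-indistinguishable. Returning to Detect adds at most $(1+e^\varepsilon)\delta/10\le\delta/2$. □

### A.6 Proof of Theorem 5.1

We use Tardos's codes [22], in the form stated in [12]. For every $N$ and $0<\xi\le1/2$, there are a random $N\times m$ binary matrix, with $m=O(N^2\ln(N/\xi))$, and a tracing algorithm with the following property. Let any algorithm see the rows in a set $I$ and output a word in $\{0,1\}^m$. Then each of these events has probability at most $\xi$:

- the word agrees with every column that is constant on $I$, but nobody is accused;
- somebody outside $I$ is accused.

**Lemma A.2.** *Let $1\le N\le\beta$, and let $x^0$ have at most $n-N$ records. Suppose that $x^0$ contains $m$ distinct* markers*, each of count $\beta+1-N$. Suppose that for each $s\in\{0,1\}^m$ there is a point $z_s$ with $B_{x^0}(z_s)\ge\beta$ that is within distance $r$ of exactly the markers indicated by $s$. If a mechanism as in Theorem 5.1 achieves margin $N-1$, then $m=O(N^2\ln2N)$.*

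*Proof.* Otherwise, take a code with $\xi=1/(12N)$, padded with zero columns to length $m$. For each row $s$, add $z_s$ to $x^0$. Run the mechanism, and form the word that has a 0 at each listed marker and a 1 at each other marker.

An all-zero column leaves its marker with count $\beta+1-N$. An all-one column raises the count to $\beta+1$. So with probability at least $2/3$, the word agrees with all constant columns. Some fixed row $i$ is therefore accused with probability at least $(2/3-\xi)/N\ge1/(2N)$.

If the record of row $i$ is omitted, that row is accused with probability at most $\xi$. This record is $k$-sensitive, and the word depends only on the labels of the markers. Under SP or JDP we obtain
$$\frac1{2N}\le e\,\xi+\delta\le\frac{e}{12N}+\frac1{4N},$$
which is false. □

*(a)* If $\min(\kappa,n)\le2\beta$, there is nothing to prove. Otherwise put $m=\min(\kappa,n)-2\beta$, and let $x^0$ be a shattered separated set of size $m+\beta$. Call $m$ of its points markers and the other $\beta$ anchors. Every marker has count 1. Choose $z_s$ to be near all the anchors and exactly the markers indicated by $s$. Apply Lemma A.2 with $N=\beta$.

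*(b)* Put $h=\lfloor\beta/2\rfloor$ and $m=(\kappa-1)h$. Build a graph with $\kappa-1$ cliques of $h$ markers each, and one further clique $\{z_s:s\in\{0,1\}^m\}$. Join $z_s$ to the markers indicated by $s$. Give distinct vertices distance 1 if they are adjacent and 2 otherwise, and let $r=1$. A separated set meets each clique at most once, so the separated VC dimension is at most $\kappa$.

Counts are integers, so we may replace $\Delta$ by $\lceil\Delta\rceil$. If $\Delta>\beta/2$, the bound holds because $\kappa\le\beta$. Otherwise, let $x^0$ consist of all the markers, $\beta$ copies of $z_{0\cdots0}$, and $\beta-\Delta-h$ copies of $z_{1\cdots1}$. Each marker has count $\beta-\Delta$, and each $z_s$ has count at least $\beta$. Moreover, $\|x^0\|_1+\Delta+1\le(\kappa+2)\beta\le n$. Lemma A.2 with $N=\Delta+1$ gives $(\kappa-1)h=O((\Delta+1)^2\ln2\beta)$. □

### A.7 Proof of Proposition 5.2

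For $t\in[2r,3r]$, let $x^t$ consist of $\beta+1$ copies of $0$ and one record at $t$. The only correct output on $x^t$ is $\{t\}$.

We can pass from $x^t$ to $x^{t'}$ in $4\beta+6$ steps. Add $\beta+1$ copies of $r$, and then $\beta+1$ copies of $2r$. Remove $t$ and add $t'$. Finally remove the added copies of $2r$, and then those of $r$. Each step changes a sensitive record, and no database has more than $3\beta+4$ records.

Hence, on input $x^{2r}$, each of the infinitely many outputs $\{t\}$ would have probability at least $\frac23e^{-\varepsilon(4\beta+6)}$. This is impossible. □

### A.8 Proof of Theorem 3.3

**Lower bound.** For $\beta\ge2$, margin $\beta/2$ implies margin $\beta-1$. If $\beta\le n$, then $n^{-2}\le1/(4\beta)$, and Theorem 5.1(a) applies under both SP and JDP. If $\beta>n$, the bound is immediate.

**Upper bounds in terms of $\kappa$.** Under SP, the margin in Theorem 4.5 is at most $\beta/2$ for some $\beta=\tilde O(\kappa)$. Under JDP, the error in Theorem 4.4(b) is at most $\max(B(v),\beta)/5$ for some $\beta=\tilde O(\kappa^2)$. It then suffices to flag the users whose estimate is at most $3\beta/4$.

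**Upper bound in terms of $n$.** Add independent Gaussian noise of standard deviation $\ell\sqrt n$ to every count, and flag the users whose noisy count is at most $3\beta/4$. One user changes the counts of the others by a vector of norm at most $\sqrt n$. So this procedure is $1/(2\ell^2)$-joint, and hence JDP.

For $\beta\ge8\ell^2\sqrt n$, whp it flags every user of count at most $\beta/2$ and no user of count at least $\beta$. In particular, whp it does not flag a user whose record is $1$-sensitive. The list of flagged records then equals a function of the messages to the other users. As at the end of Appendix A.5, publishing this list is $(1,n^{-2},1)$-SP. □
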